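\documentclass[reqno,11pt]{amsart}

\usepackage[top=3cm,bottom=2.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ac}{\mathrm{ac}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Anisotropic CBO with measure data]{The Anisotropic Consensus-based Optimization Equation with Measure Data: Sharp Density Criteria and Exact Fourier Decay}
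\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study the Fokker--Planck equation of anisotropic consensus-based optimization for objective functions with two-sided polynomial growth and polynomially bounded gradient. Li and Huang constructed density-valued solutions from bounded initial densities with finite fourth moment. We prove global existence and uniqueness for every initial probability measure, and we give necessary and sufficient conditions, in terms of the initial measure and the path of the consensus point $m$, for the solution at time $t$ to have a density and for this density to lie in $L^q$. The solution is smooth once every coordinate of $m$ has moved. At every positive time we also determine the decay of its Fourier transform along every ray:
\[
\limsup_{r\to\infty}\frac{\log|\widehat\rho_t(r\xi)|}{\sqrt r}
=-\frac2\sigma\sum_{j=1}^d\sqrt{|\dot m_j(t^-)\,\xi_j|},
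\]
where $\sigma$ is the noise strength. Consequently $\rho_t$ lies in the $L^2$-based Gevrey class of order $2$ exactly when no component of $\dot m(t^-)$ vanishes, and it never lies in such a class of smaller order. Smoothing is instantaneous for Baire-generic initial data. In dimension $d\ge2$ it can be delayed until any prescribed time by a suitable choice of a smooth strongly convex objective and a finitely supported initial measure.
\end{abstract}

\maketitle

\noindent
{\small\textbf{MSC (2020):} 35K65, 35Q84, 35B65, 60H07, 90C26}

\noindent
{\small\textbf{Keywords:} Consensus-based optimization, Component-wise noise, Measure data, Gevrey regularity, Waiting times}

\section{Introduction}

Consensus-based optimization (CBO), proposed by Pinnau, Totzeck, Tse and Martin \cite{PTTM}, searches for a global minimizer of a function $L:\R^d\to\R$ using only its values. A population of particles drifts toward a weighted average of its positions, and each particle is perturbed by a noise that weakens as it approaches this average. Convergence results for the method can be found in \cite{CCTT,FKR}. In the anisotropic version of Carrillo, Jin, Li and Zhu \cite{CJLZ}, which was designed for high-dimensional problems, the noise acts on each coordinate separately.

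Fix $d\ge1$ and $\lambda,\sigma,\beta>0$. The consensus point of a probability measure $\mu\in\cP(\R^d)$ is
\[
m_\beta^L(\mu):=\frac{\int x\,\omega\,d\mu}{\int\omega\,d\mu},
\qquad \omega:=e^{-\beta(L-\min L)}.
\]
In the mean-field limit a typical particle of the anisotropic method satisfies
\begin{equation}\label{eq:SDE}
dX_t^j=\bigl(X_t^j-m_j(t)\bigr)\bigl(-\lambda\,dt+\sigma\,dB_t^j\bigr),
\qquad j=1,\dots,d,
\end{equation}
where the $B^j$ are independent Brownian motions and $m(t)$ is the consensus point of the law $\rho_t$ of $X_t$. This law evolves by
\begin{equation}\label{eq:CBO}
\partial_t\rho=\lambda\nabla\cdot\bigl((x-m(t))\rho\bigr)
+\frac{\sigma^2}{2}\sum_{j=1}^d\partial_{jj}\bigl((x_j-m_j(t))^2\rho\bigr),
\qquad m(t)=m_\beta^L(\rho_t).
\end{equation}
The equation fails to be parabolic on the $d$ coordinate hyperplanes through $m(t)$, whose positions are part of the unknown.

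Measure-valued solutions of \eqref{eq:CBO} exist and are unique in classes defined by moment conditions; see Gerber, Hoffmann and Vaes \cite{GHV} and Hong, Liu and Stannat \cite{HLS}. Our starting point is the theorem of Li and Huang \cite{LH}. Under Assumption~\ref{ass} below, they construct a unique density-valued solution for
\begin{equation}\label{eq:LHdata}
\rho_0\in L^1(\R^d)\cap L^\infty(\R^d)\cap\cP_4(\R^d),
\end{equation}
and they show that $H^2$ regularity persists. Their proof uses translation estimates and compactness, and the bounds on the density are inherited from $\rho_0$.

More is known for the isotropic equation, which degenerates at a single point. Fornasier and Sun \cite{FS} obtained classical solutions from regular data. The work closest to ours is that of Sun \cite{Sun}. For $\rho_0\in\cP_4(\R^d)$ and $C^2$ objectives with rapidly decaying weights, Sun proves that the isotropic solution is smooth, and belongs to every $H^s$, after the consensus point has started to move. That paper also shows that singularities can persist at a stationary consensus point, and it states the expectation that the consensus point generically moves at once. The observation that this motion regularizes the CBO equation is due to Sun.

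In this paper we remove all the conditions in \eqref{eq:LHdata} and determine exactly when the solution of \eqref{eq:CBO} has a density, when the density lies in $L^q$, and what its Gevrey regularity is. A feature of the anisotropic problem is that some of the hyperplanes may move while the others stay at rest. We therefore look for kernel estimates whose constants do not depend on the path $m$ at all. Such estimates hold if distances from a starting point $x_j$ are measured in units of $\|x_j-m_j\|_{L^2(0,t)}$.

We use the same hypotheses on the objective as \cite{LH}.

\begin{assump}\label{ass}
The function $L$ has a minimum $L_m$, and there are constants $C_L,c_\ell,c_u,c_0,\ell>0$ and $s_0\ge0$ such that, for all $x,y\in\R^d$,
\begin{enumerate}
\item $|L(x)-L(y)|\le C_L(1+|x|+|y|)^{s_0}|x-y|$;
\item $c_\ell(|x|^\ell-c_0)\le L(x)-L_m\le c_u(|x|^\ell+1)$.
\end{enumerate}
\end{assump}

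Under this assumption $\omega$ and $x_j\omega$ are globally Lipschitz and decay faster than any power of $|x|$. In particular, $m_\beta^L$ is defined and narrowly continuous on all of $\cP(\R^d)$. For $c\in\R^d$ put
\[
\cG_c\varphi:=\sum_{j=1}^d\Bigl(-\lambda(x_j-c_j)\partial_j\varphi+\frac{\sigma^2}{2}(x_j-c_j)^2\partial_{jj}\varphi\Bigr),
\]
and let $\cG_c^*$ be the formal adjoint.

\begin{definition}[Measure solutions]\label{def:sol}
A narrowly continuous curve $[0,T]\ni t\mapsto\rho_t\in\cP(\R^d)$ is a measure solution of \eqref{eq:CBO} if, with $m(t)=m_\beta^L(\rho_t)$,
\begin{equation}\label{eq:weak}
\int\varphi\,d\rho_t=\int\varphi\,d\rho_0+\int_0^t\!\!\int\cG_{m(s)}\varphi\,d\rho_s\,ds
\qquad\text{for all }\varphi\in C_c^\infty(\R^d),\ t\in[0,T].
\end{equation}
A curve on $[0,\infty)$ is a global measure solution if this holds for every $T$.
\end{definition}

Given a global solution, we define the \emph{waiting times} and the union of the hyperplanes that have not yet moved by
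\[
\tau_j:=\inf\{t>0:m_j(t)\ne m_j(0)\}\in[0,\infty],\qquad
\tau:=\max_j\tau_j,\qquad
\Sigma_t:=\bigcup_{j:\,\tau_j\ge t}\{x:x_j=m_j(0)\}.
\]
The sets $\Sigma_t$ decrease and are empty for $t>\tau$. The largest one, $\Sigma_0$, consists of all $d$ hyperplanes through $m_\beta^L(\rho_0)$ and is known from the data. Let
\[
a_j(t,y):=\Bigl(\int_0^t|y-m_j(s)|^2\,ds\Bigr)^{1/2},\qquad y\in\R.
\]
For $t>0$, a point $z$ lies outside $\Sigma_t$ exactly when $a_j(t,z_j)>0$ for all $j$. For such $z$ we average $\rho_0$ over a box:
\[
R_t(z):=\Bigl\{x:|x_j-z_j|<\frac{a_j(t,z_j)}{4\sqrt{1+t}}\ \text{ for all }j\Bigr\},
\qquad
A_t\rho_0(z):=\frac{\rho_0(R_t(z))}{|R_t(z)|}.
\]
We write $\rho_t^{\ac}$ for the density of the absolutely continuous part of $\rho_t$. Our first result is the following.

\begin{theorem}[Existence, uniqueness and densities]\label{thm:main}
Let $L$ satisfy Assumption~\ref{ass}. For every $\rho_0\in\cP(\R^d)$, equation \eqref{eq:CBO} has a global measure solution, which is unique on every interval $[0,T]$. The following statements hold for $0<t\le T$ and $1\le q\le\infty$, with $C=C(\lambda,\sigma,d,T)$ and $C_\alpha=C(\alpha,\lambda,\sigma,d,T)$.
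\begin{enumerate}[(i)]
\item The singular part of $\rho_t$ is carried by $\Sigma_t$ and has mass $\rho_0(\Sigma_t)$, and $\rho_t^{\ac}\in C^\infty(\R^d\setminus\Sigma_t)$. In particular, $\rho_t$ has a density if and only if $\rho_0(\Sigma_t)=0$.
\item We have $\rho_t^{\ac}\in L^q$ if and only if $A_t\rho_0\in L^q$, and
\[
C^{-1}\|A_t\rho_0\|_{L^q}\le\|\rho_t^{\ac}\|_{L^q}\le C\|A_t\rho_0\|_{L^q}.
\]
\item For every multi-index $\alpha$ for which the right-hand side is finite,
\[
\|\partial^\alpha\rho_t^{\ac}\|_{L^q(\R^d)}\le C_\alpha\int_{\R^d\setminus\Sigma_t}\prod_{j=1}^d a_j(t,x_j)^{-\alpha_j-1+1/q}\,\rho_0(dx).
\]
\item If $\rho_0$ has a density in $W^{k,q}(\R^d)$, $k\ge0$, then $\|\partial^\alpha\rho_t\|_{L^q}\le C_\alpha\|\partial^\alpha\rho_0\|_{L^q}$ for $|\alpha|\le k$. If $\rho_0\in\cP_p(\R^d)$, $p\ge2$, then the $p$-th moment of $\rho_t$ is bounded on $[0,T]$.
\item If $0\le s<s'<\infty$ and $(s,s')$ contains no $\tau_j$, then $m\in C^\infty((s,s'])$, with one-sided derivatives at $s'$. If $\tau<\infty$, then $\rho\in C^\infty((\tau,\infty)\times\R^d)$, and $\rho_t\in W^{k,q}(\R^d)$ for all $k$ and all $t>\tau$.
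\end{enumerate}
\end{theorem}

Part (iv) contains the existence theorem and the $H^2$ result of \cite{LH}, since the bounds on $\partial_t\rho$ required there follow from the equation. The criteria in (i) and (ii) involve the path $m$. They imply sufficient conditions that involve the data alone.

\begin{corollary}\label{cor:data}
Let $L$ satisfy Assumption~\ref{ass}, and let $\rho_0\in\cP(\R^d)$ and $t>0$. If $\rho_0(\Sigma_0)=0$, then $\rho_t$ has a density. If $1<q\le\infty$ and $\int\prod_j|x_j-m_j(0)|^{-1+1/q}\,d\rho_0<\infty$, then $\rho_t\in L^q$. If the support of $\rho_0$ has positive distance from $\Sigma_0$, then $\rho_t\in W^{k,q}$ for all $k$ and $q$.
\end{corollary}

Our second result identifies the exact amount of smoothing. Let $\widehat\mu(\xi)=\int e^{\ii\xi\cdot x}\,d\mu$. For $s>0$, let $G^s$ be the Gevrey class of all $f\in L^2(\R^d)$ such that $e^{c|\xi|^{1/s}}\widehat f\in L^2$ for some $c>0$. By Theorem~\ref{thm:main}(v), the left derivative $\dot m(t^-)$ exists at every $t>0$.

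\begin{theorem}[Exact Fourier decay]\label{thm:fourier}
Let $L$ satisfy Assumption~\ref{ass}, let $\rho_0\in\cP(\R^d)$ and $t>0$, and set
\[
\Lambda_t(\xi):=\frac2\sigma\sum_{j=1}^d\sqrt{|\dot m_j(t^-)\,\xi_j|}.
\]
For every $\varepsilon>0$ there is a constant $C$, depending on $\varepsilon$, $t$ and the solution, such that
\begin{equation}\label{eq:upper}
|\widehat\rho_t(\xi)|\le C\exp\bigl(-\Lambda_t(\xi)+\varepsilon|\xi|^{1/2}\bigr),\qquad\xi\in\R^d.
\end{equation}
Moreover, for every $\xi\in\R^d$,
\begin{equation}\label{eq:exact}
\limsup_{r\to\infty}\frac{\log|\widehat\rho_t(r\xi)|}{\sqrt r}=-\Lambda_t(\xi).
\end{equation}
We have $\rho_t\in G^2$ if and only if $\dot m_j(t^-)\ne0$ for every $j$, and $\rho_t\notin G^s$ for all $s<2$.
\end{theorem}

Thus the rate depends on $L$, $\beta$, $\lambda$ and $\rho_0$ only through the current velocity of the consensus point. The theorem also describes a loss of regularity: a Gaussian initial density leaves every class $G^s$ with $s<2$ immediately.

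It remains to understand the waiting times. Part (ii) of the next theorem is an anisotropic version, in the sense of Baire category, of the expectation stated in \cite[Remark~1.3]{Sun}.

\begin{theorem}[Waiting times]\label{thm:wait}
Let $\lambda,\sigma,\beta>0$.
\begin{enumerate}[(i)]
\item If $L$ satisfies Assumption~\ref{ass}, then $\min_j\tau_j\in\{0,\infty\}$ for every $\rho_0\in\cP(\R^d)$.
\item If $L$ satisfies Assumption~\ref{ass}, then the initial data with $\tau=0$ form a dense $G_\delta$ set in $\cP(\R^d)$ with the narrow topology. The same is true in the set of probability densities with the $L^1$ topology.
\item Let $d\ge2$ and $t_*>0$. There are a smooth strongly convex $L$ satisfying Assumption~\ref{ass} and a finitely supported $\rho_0$ such that $\tau=t_*$. The singular part of the solution has mass $2/3$ for $0<t\le t_*$, and the solution is smooth for $t>t_*$.
\end{enumerate}
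\end{theorem}

For $d=1$ the isotropic and anisotropic equations coincide. In that case the $C^\infty$ and $H^s$ smoothing in Theorem~\ref{thm:main}(v) is Sun's theorem whenever the hypotheses of \cite{Sun} hold. Those hypotheses require more smoothness of $L$ than ours but allow slower growth. To our knowledge, Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:fourier} are new even for $d=1$.

Several of our tools are borrowed. The fixed point for the path $m$ goes back to \cite{CCTT}, and the use of a superposition principle for uniqueness follows \cite{LH}. The kernel bounds come from Malliavin's integration by parts formula \cite{Nualart}. For prescribed $m$ and $\lambda=0$, the scalar generator also occurs in the pricing of Asian options; see Dong and Kim \cite{DK} for regularity results in that setting. The equation for the centered Fourier transform is used in \cite{Sun} to gain powers of $|\xi|$ by commutator estimates. We instead continue its solution to complex values of $\log\xi$, using the nested domains of Morrey and Nirenberg \cite{MN}. We then apply the half-relaxed limits of Barles and Perthame \cite{BP} to the logarithm of its modulus. The resulting upper bound holds in a sector of opening greater than $\pi$ in the variable $\sqrt\xi$, and the Phragm\'en--Lindel\"of principle turns it into the equality \eqref{eq:exact}.

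We need the superposition principle in the following form, which requires no moments. It is a special case of \cite[Theorem~1.1]{BRS}.

\begin{theorem}[Bogachev--R\"ockner--Shaposhnikov]\label{thm:BRS}
Consider the operator $\operatorname{tr}(A\,D^2)+b\cdot\nabla$ on $[0,T]\times\R^d$, where $A\ge0$ and $b$ are continuous and $\|A(t,x)\|+|b(t,x)\cdot x|\le C(1+|x|)^2$. Every narrowly continuous probability solution of the associated Fokker--Planck equation is the family of time marginals of a solution of the associated martingale problem.
\end{theorem}

Section~\ref{sec:linear} contains the kernel estimates for a prescribed path $m$, and Section~\ref{sec:fourier} the corresponding Fourier estimates. Theorems~\ref{thm:main} and~\ref{thm:fourier} are proved in Section~\ref{sec:exist}, and Theorem~\ref{thm:wait} in Section~\ref{sec:wait}.

\section{A Priori Estimates for the Linear Problem}\label{sec:linear}

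In this section $m\in C([0,T];\R)$ is prescribed, and $\lambda$ may be any real number. Constants depend on $\lambda,\sigma,T$ and the displayed indices, but never on $m$. Let $X^x$ solve
\begin{equation}\label{eq:scalar}
dX_t=(X_t-m(t))(-\lambda\,dt+\sigma\,dB_t),\qquad X_0=x\in\R,
\end{equation}
and let $P_t(x,\cdot)$ be the law of $X_t^x$. Put
\[
\kappa:=\lambda+\frac{\sigma^2}2,\qquad \cE_t:=e^{\sigma B_t-\kappa t},\qquad a(t,x):=\|x-m\|_{L^2(0,t)}.
\]
The function $a(t,\cdot)$ is $\sqrt t$-Lipschitz. If $\bar m_t$ is the mean of $m$ over $[0,t]$, then
\begin{equation}\label{eq:a}
a(t,x)^2=t\,(x-\bar m_t)^2+\|m-\bar m_t\|_{L^2(0,t)}^2 .
\end{equation}
Hence, for $t>0$, the set $D_t:=\{x:a(t,x)>0\}$ omits at most one point.

For $g\in C([0,T])$ let $U^g$ solve $dU=(U+g)(-\lambda\,dt+\sigma\,dB)$ with $U_0=0$. The map $g\mapsto U^g$ is linear. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give
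\begin{equation}\label{eq:U}
\E\sup_{s\le t}|U_s^g|^p\le C_p\|g\|_{L^2(0,t)}^p,\qquad p\ge2,\ t\le T.
\end{equation}
If $\widetilde X^x$ corresponds to a second path $\widetilde m$, then
\begin{equation}\label{eq:flow}
X^x-x=U^{x-m},\qquad X^x-\widetilde X^x=U^{\widetilde m-m},\qquad X_t^x=\cE_tx+X_t^0 .
\end{equation}
By the last identity, an initial density $\varphi$ is transported to
\begin{equation}\label{eq:affine}
\varphi_t(y)=\E\Bigl[\cE_t^{-1}\varphi\bigl(\cE_t^{-1}(y-X_t^0)\bigr)\Bigr].
\end{equation}
If $\varphi$ is a Schwartz function, all $y$-derivatives of $\varphi_t(y)$ are bounded and continuous on $[0,T]\times\R$. The weak equation given by It\^o's formula then shows that $\partial_t\varphi_t=\cG_{m(t)}^*\varphi_t$ pointwise. Formula \eqref{eq:affine} and this remark extend to the system \eqref{eq:SDE} with prescribed $m$, with one factor $(\cE_t^j)^{-1}$ and one affine substitution for each coordinate.

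We begin with the basic estimate, which shows that $a(t,x)$ is the length scale of $P_t(x,\cdot)$.

\begin{lemma}[Kernel estimate]\label{lem:kernel}
Let $0<t\le T$. If $a(t,x)=0$, then $P_t(x,\cdot)=\delta_x$. If $a=a(t,x)>0$, then $P_t(x,\cdot)$ has a smooth density $p_t(x,\cdot)$, and
\begin{equation}\label{eq:kernel}
|\partial_y^kp_t(x,y)|\le C_{k,N}\,a^{-1-k}\Bigl(1+\frac{|y-x|}{a}\Bigr)^{-N},\qquad k,N\ge0.
\end{equation}
Each $\partial_y^kp_t(x,y)$ is jointly continuous in $(t,x,y)$ on the set where $a(t,x)>0$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:U} and \eqref{eq:flow}. If $a>0$, then $X_t^x=x+aU_t$, where $U=U^g$ and $g=(x-m)/a$ has norm one in $L^2(0,t)$. It suffices to show that the density of $U_t$ lies in a bounded subset of the Schwartz space, uniformly in such $t$ and $g$.

Set $Q:=\int_0^t(U_s+g(s))^2ds$ and $\cE_*:=\sup_{s,s'\le T}\cE_s/\cE_{s'}$. All positive moments of $Q$ and $\cE_*$ are bounded uniformly. By \cite[Theorems~2.2.1 and~2.2.2]{Nualart}, $U_t\in\mathbb D^\infty$, and solving the linear equation for the Malliavin derivative gives $D_sU_t=\sigma(U_s+g(s))\cE_t/\cE_s$ for $s\le t$. A further derivative at a time in $(s,t)$ acts only on $\cE_t/\cE_s$ and multiplies it by $\sigma$. By symmetry,
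\[
D^k_{s_1,\dots,s_k}U_t=\sigma^k(U_s+g(s))\,\cE_t/\cE_s,\qquad s=\min_js_j,
\]
almost everywhere on $[0,t]^k$. Therefore
\begin{equation}\label{eq:malliavin}
\|D^kU_t\|^2\le kT^{k-1}\sigma^{2k}\cE_*^2\,Q,\qquad \|DU_t\|^2\ge\sigma^2\cE_*^{-2}Q.
\end{equation}

To bound $Q$ from below, let $M_s:=\int_0^s(U+g)\,dB$, so that $\langle M\rangle_t=Q$. On the event $\{Q\le\varepsilon^2\}$,
\[
1=\|g\|_{L^2(0,t)}\le\varepsilon+\sqrt t\sup_{s\le t}|U_s|\le(1+|\lambda|T)\varepsilon+\sigma\sqrt T\sup_{s\le t}|M_s|.
\]
When $(1+|\lambda|T)\varepsilon\le\frac12$, the exponential martingale inequality yields
\[
\mathbb P(Q\le\varepsilon^2)\le\mathbb P\Bigl(\sup_{s\le t}|M_s|\ge\frac1{2\sigma\sqrt T},\ \langle M\rangle_t\le\varepsilon^2\Bigr)\le2\exp\Bigl(-\frac{1}{8\sigma^2T\varepsilon^2}\Bigr).
\]
By \eqref{eq:U} and \eqref{eq:malliavin}, all Malliavin--Sobolev norms of $U_t$ and all moments of $\|DU_t\|^{-1}$ are thus bounded uniformly.

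The integration by parts formula \cite[Proposition~2.1.4]{Nualart} states that $\E[f^{(k)}(U_t)G]=\E[f(U_t)H_k]$ for $f\in C_b^\infty$ and $G\in\mathbb D^\infty$. Here $\E|H_k|$ is controlled by finitely many Malliavin--Sobolev norms of $U_t$ and $G$ and moments of $\|DU_t\|^{-1}$. Taking $f(y)=e^{\ii\xi y}$ and $G=U_t^n$, we obtain
\[
|\xi|^k\,\bigl|\partial_\xi^n\,\E e^{\ii\xi U_t}\bigr|\le C_{k,n}.
\]
Fourier inversion proves \eqref{eq:kernel}. Finally, $(t,x)\mapsto P_t(x,\cdot)$ is narrowly continuous, so the continuity statement follows from \eqref{eq:kernel} and the Arzel\`a--Ascoli theorem.
\end{proof}

The same estimate holds on the scale of the end point.

\begin{lemma}[Reversed estimate]\label{lem:dual}
For $0<t\le T$ and $x,y\in D_t$,
\begin{equation}\label{eq:dual}
p_t(x,y)\le\frac{C}{a(t,y)}\Bigl(1+\frac{|y-x|}{a(t,y)}\Bigr)^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\check X$ and $\check p$ be the process and kernel on $[0,t]$ for the path $s\mapsto m(t-s)$ and the parameter $\check\lambda=-\lambda-2\sigma^2$. For $\varphi\in C_c^\infty$, the function \eqref{eq:affine} satisfies
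\[
\partial_s\varphi_s=(\lambda+\sigma^2)\varphi_s+(\lambda+2\sigma^2)(y-m(s))\partial_y\varphi_s+\frac{\sigma^2}2(y-m(s))^2\partial_y^2\varphi_s.
\]
By It\^o's formula, $e^{(\lambda+\sigma^2)s}\varphi_{t-s}(\check X_s^y)$ is a bounded martingale. Hence $\varphi_t(y)=e^{(\lambda+\sigma^2)t}\E\varphi(\check X_t^y)$. It follows that $p_t(x,y)=e^{(\lambda+\sigma^2)t}\check p_t(y,x)$ almost everywhere, and by continuity everywhere on $D_t\times D_t$. Reversing the path does not change $a(t,\cdot)$, so Lemma~\ref{lem:kernel} applied to $\check p$ gives the result.
\end{proof}

We next compare $p_t$ with an averaging kernel. Fix $t\in(0,T]$, omit it from the notation, and set
\[
r(z):=\frac{a(z)}{4\sqrt{1+t}},\qquad k(x,z):=\frac{\mathbf 1_{\{|x-z|<r(z)\}}}{2r(z)},\qquad z\in D.
\]
Since $r$ is $\frac14$-Lipschitz,
\begin{equation}\label{eq:comparable}
k(x,z)>0\quad\Longrightarrow\quad\tfrac34a(z)\le a(x)\le\tfrac54a(z).
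\end{equation}

\begin{lemma}[Comparison with averages]\label{lem:schur}
There are measurable kernels $S,S'\ge0$ on $D\times D$, whose integrals in either variable are bounded by $C$, such that for all $x,y,z\in D$,
\[
p(x,y)\le\int_Dk(x,z')S(z',y)\,dz',\qquad k(x,z)\le\int_Dp(x,y')S'(y',z)\,dy'.
\]
\end{lemma}

\begin{proof}
If $|z-x|<r(x)/2$, then $|z-x|<r(z)\le\frac98r(x)$. Thus $\int k(x,z)\,dz\ge\frac49$. Put $W(z,y):=a(z)^{-1}(1+|y-z|/a(z))^{-2}$, so that $\int W(z,y)\,dy=2$. Suppose that $k(x,z)>0$. By \eqref{eq:kernel} and \eqref{eq:comparable}, $p(x,y)\le CW(z,y)$. Also $|x-z|<r(y)+\frac14|z-y|$, whence $|x-y|\ge\frac34|z-y|-\frac14a(y)$, and \eqref{eq:dual} gives $p(x,y)\le CW(y,z)$. The first inequality therefore holds with
\[
S(z,y):=\tfrac94C\min\{W(z,y),W(y,z)\}.
\]

For the second, let $K\ge4$ and
\[
J(z):=\{y:|y-z|\le Ka(z),\ a(y)\ge a(z)/K\}.
\]
Suppose again that $k(x,z)>0$. The bound $p(x,y)\le CW(z,y)$ shows that $\{y:|y-z|>Ka(z)\}$ has $P(x,\cdot)$-measure at most $C/K$. By \eqref{eq:a}, the set $\{y:a(y)<a(z)/K\}$ has length at most $2a(z)/(K\sqrt t)$. On this set
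\[
|y-x|\ge\frac{a(x)-a(y)}{\sqrt t}\ge\frac{a(z)}{2\sqrt t},\qquad\text{so that}\qquad p(x,y)\le\frac C{|y-x|}\le\frac{2C\sqrt t}{a(z)}.
\]
Its $P(x,\cdot)$-measure is therefore at most $4C/K$. Fix $K=K(\lambda,\sigma,T)$ so large that $P(x,J(z))\ge\frac12$. Then the second inequality holds with $S'(y,z):=\mathbf 1_{J(z)}(y)/r(z)$.

We have $\int S'(y,z)\,dy\le8K\sqrt{1+T}$. If $y\in J(z)$, then $|y-z|\le K^2a(y)$ and $a(y)\le(1+K\sqrt T)a(z)$. These two inequalities bound $\int S'(y,z)\,dz$.
\end{proof}

\section{The Fourier estimates}\label{sec:fourier}

We continue to work with the scalar equation \eqref{eq:scalar}. Fix $t_0>0$ and $0<\delta<t_0/2$, and assume that
\[
m\in C([0,t_0])\cap C^1([t_0-2\delta,t_0]),\qquad v:=\dot m(t_0).
\]
In this section constants may depend on $m$, but not on the starting point $x$. Define
\[
F_x(t,u):=\E\exp\bigl(\ii e^u(X_t^x-m(t))\bigr),\qquad u\in\R.
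\]
Then $|F_x|\le1$. Since $X_t^x$ has moments of all orders, $F_x$ is smooth in $u$, with jointly continuous derivatives. It\^o's formula gives
\begin{equation}\label{eq:F}
\partial_tF_x=\frac{\sigma^2}2\partial_u^2F_x-\kappa\,\partial_uF_x-\ii\,\dot m(t)e^uF_x
\qquad\text{on }[t_0-2\delta,t_0]\times\R.
\end{equation}

\subsection{Holomorphic extension}

The first step is a crude bound for complex $u$, with the correct power of $e^u$.

\begin{lemma}[Extension to the plane]\label{lem:entire}
For $t\in[t_0-\delta,t_0]$, the function $F_x(t,\cdot)$ extends to an entire function, and the extension satisfies \eqref{eq:F}. For every $\Theta\ge1$ there is $C_\Theta$, independent of $x$ and $t$, such that
\begin{equation}\label{eq:crude}
|F_x(t,u+\ii\theta)|\le\exp\bigl(C_\Theta(1+e^{u/2})\bigr),\qquad u\in\R,\ |\theta|\le\Theta.
\end{equation}
Moreover, $|\partial_uF_x(t,u)|\le C(1+e^{u/2})$ for real $u$.
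\end{lemma}

\begin{proof}
Let $\mathcal H:=\partial_t-\frac{\sigma^2}2\partial_u^2+\kappa\partial_u$. The interior gradient estimate for this constant-coefficient operator provides $C_0=C_0(\lambda,\sigma)\ge1$ such that
\[
|\partial_uf(t,u)|\le C_0\bigl(\eta^{-1}\sup|f|+\eta\sup|\mathcal Hf|\bigr),\qquad0<\eta\le1,
\]
where the suprema are over $[t-\eta^2,t]\times[u-\eta,u+\eta]$.

Let $R\ge1$, and choose $c_R\in(0,1]$ with $Rc_R\le\delta$ and $c_R^2e^{2R}\sup|\dot m|\le1$. Fix $n\ge1$ and $(t_1,u_1)\in[t_0-\delta,t_0]\times\R$. For $0\le k\le n$ set
\[
\eta:=\min\Bigl\{\frac Rn,\frac{c_R}{1+e^{u_1/2}}\Bigr\},\qquad
Q_k:=\bigl\{0\le t_1-t\le(n-k)\eta^2,\ |u-u_1|\le(n-k)\eta\bigr\},
\]
and $N_k:=\sup_{Q_k}|\partial_u^kF_x|$. We have $n\eta\le R$ and $n\eta^2\le\delta$. Hence \eqref{eq:F} holds on $Q_0$, and $\eta^2|\dot m|e^u\le e^{-R}$ there. Since $\mathcal H\partial_u^kF_x=-\ii\dot me^u(1+\partial_u)^kF_x$, the gradient estimate gives
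\[
N_{k+1}\le\frac{C_0}\eta\Bigl(N_k+e^{-R}\sum_{j=0}^k\binom kjN_j\Bigr),\qquad k<n.
\]
Let $M:=2C_0/\eta$. Then $M\ge n/R$, so $(1+M)^k\le e^RM^k$ for $k\le n$. Starting from $N_0\le1$, induction yields $N_k\le M^k$. In particular,
\begin{equation}\label{eq:derivs}
|\partial_u^nF_x(t_1,u_1)|\le\Bigl(\frac{2C_0n}R\Bigr)^n+\Bigl(\frac{2C_0}{c_R}(1+e^{u_1/2})\Bigr)^n .
\end{equation}

The case $n=R=1$ is the last assertion. Now take $R=4eC_0\Theta$ and use $n^n\le e^nn!$. The bounds \eqref{eq:derivs} show that $F_x(t_1,\cdot)$ is real analytic. Its Taylor series at $u_1$ converges on the disc of radius $\Theta$ and is bounded there by $2+\exp(2C_0\Theta c_R^{-1}(1+e^{u_1/2}))$. As $\Theta$ is arbitrary, we obtain the entire extension and \eqref{eq:crude}. The series converges uniformly in $t_1$, so the extension is jointly continuous. The time-integrated form of \eqref{eq:F} extends to complex $u$ by the identity theorem.
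\end{proof}

\subsection{The sharp upper bound}

We now replace $C_\Theta$ by an explicit function of $\theta$. Put
\[
K:=\frac{2\sqrt{2|v|}}\sigma,\qquad
c(v):=\begin{cases}Ke^{\ii\pi/4},&v\ge0,\\ Ke^{-\ii\pi/4},&v<0,\end{cases}
\qquad\text{so that}\quad\Re c(v)=\frac2\sigma\sqrt{|v|}.
\]

\begin{lemma}[Sharp bound in a strip]\label{lem:sharp}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that
\[
|F_x(t_0,w)|\le C_\varepsilon\exp\Bigl(-\Re\bigl(c(v)e^{w/2}\bigr)+\varepsilon|e^{w/2}|\Bigr)
\qquad\text{for all }x\in\R,\ |\Im w|\le\frac{4\pi}3 .
\]
\end{lemma}

\begin{proof}
Replacing $(m,x)$ by $(-m,-x)$ replaces $F_x(t,w)$ by $\overline{F_x(t,\bar w)}$. We may therefore assume $v\ge0$. Write $w=u+\ii\theta$ and $\vartheta:=\theta/2+\pi/4$. Then $\Re(c(v)e^{w/2})=Ke^{u/2}\cos\vartheta$, and $|\vartheta|\le11\pi/12$ on the strip.

\medskip
\noindent\textbf{The equation for the modulus.}
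Where $F_x\ne0$, let $\Phi:=\log|F_x|$. Then $\partial_wF_x/F_x=\Phi_u-\ii\Phi_\theta$. Dividing \eqref{eq:F} by $F_x$ and taking real parts gives
\[
\Phi_t=\frac{\sigma^2}2\bigl(\Phi_{uu}+\Phi_u^2-\Phi_\theta^2\bigr)-\kappa\Phi_u+\dot m\,e^u\sin\theta .
\]
Hence $H=H^x(t,u,\vartheta):=e^{-u/2}\Phi$ satisfies
\begin{equation}\label{eq:H}
\begin{aligned}
&H_\vartheta^2-(H+2H_u)^2+\frac{8\dot m(t)}{\sigma^2}\cos2\vartheta\\
&\qquad=e^{-u/2}\Bigl(4H_{uu}+4H_u+H-\frac{4\kappa}{\sigma^2}(H+2H_u)-\frac8{\sigma^2}H_t\Bigr).
\end{aligned}
\end{equation}
We set $H^x=-\infty$ at the zeros of $F_x$ and define
\[
h(\vartheta):=\max\Bigl\{-K,\ \lim_{\eta\downarrow0}\ \sup\bigl\{H^x(t,u,\vartheta'):x\in\R,\ 0\le t_0-t\le\eta,\ u\ge\eta^{-1},\ |\vartheta'-\vartheta|\le\eta\bigr\}\Bigr\}.
\]
This function is upper semicontinuous on $\R$, and it is locally bounded by \eqref{eq:crude}.

\medskip
\noindent\textbf{The limit inequality.}
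We claim that if $\psi\in C^1$ and $h-\psi$ has a local maximum at $\vartheta_0$, then
\begin{equation}\label{eq:visc}
\psi'(\vartheta_0)^2\le h(\vartheta_0)^2-K^2\cos2\vartheta_0 .
\end{equation}
If $h(\vartheta_0)=-K$, then $\psi$ has a local minimum at $\vartheta_0$, because $h\ge-K$, and \eqref{eq:visc} holds.

Let $h(\vartheta_0)>-K$. We may assume that $\psi(\vartheta_0)=h(\vartheta_0)$ and that $h<\psi$ for $0<|\vartheta-\vartheta_0|\le\eta$. Choose $x_n$, $t_n\to t_0$, $u_n\to\infty$ and $\vartheta_n\to\vartheta_0$ with $H^{x_n}(t_n,u_n,\vartheta_n)\to h(\vartheta_0)$. Let $(t_n',u_n',\vartheta_n')$ maximize
\begin{equation}\label{eq:penal}
H^{x_n}(t,u,\vartheta)-\psi(\vartheta)-(u-u_n)^2-u_n^2(t-t_n)^2
\end{equation}
on the box $\{0\le t_n-t\le1/u_n,\ |u-u_n|\le1,\ |\vartheta-\vartheta_0|\le\eta\}$. The maximum is at least $o(1)$. Along any subsequence with $\vartheta_n'\to\vartheta'$, the upper limit of $H^{x_n}-\psi$ at the maximizers is at most $(h-\psi)(\vartheta')\le0$. It follows that $\vartheta_n'\to\vartheta_0$, that both penalty terms tend to zero, and that $H^{x_n}(t_n',u_n',\vartheta_n')\to h(\vartheta_0)$. For large $n$ the maximizer is therefore on neither the sides nor the bottom of the box, and at this point
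\[
H_\vartheta=\psi'(\vartheta_n'),\qquad H_u=o(1),\qquad H_{uu}\le2,\qquad H_t\ge-2u_n .
\]
The right-hand side of \eqref{eq:H} is at most $Cu_ne^{-u_n/2}$. Since $8\dot m(t_n')/\sigma^2\to K^2$, we obtain \eqref{eq:visc}.

\medskip
\noindent\textbf{The value on the real axis.}
We know that $H^x\le0$ at $\vartheta=\pi/4$, and we show that $h(\pi/4)\le0$. Suppose that $h(\pi/4)>0$, and choose a sequence as above with $\vartheta_0=\pi/4$. By \eqref{eq:crude} there is $M\ge1$ such that $H^x\le M$ for $u\ge0$ and $|\vartheta-\pi/4|\le1$. Let $A>5M+K$, and maximize
\[
H^{x_n}(t,u,\vartheta)-A|\vartheta-\pi/4|-M(u-u_n)^2-Mu_n^2(t-t_n)^2
\]
on the same box as \eqref{eq:penal}, with $\eta=1$. For large $n$ the maximum is positive. It is therefore attained away from the sides, the bottom and the plane $\vartheta=\pi/4$. At the maximizer,
\[
0<H\le M,\quad|H_\vartheta|=A,\quad|H_u|\le2M,\quad H_{uu}\le2M,\quad H_t\ge-2Mu_n.
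\]
Letting $n\to\infty$ in \eqref{eq:H} gives $A^2\le25M^2+K^2$, a contradiction.

\medskip
\noindent\textbf{Integration of the inequality.}
By \eqref{eq:visc}, the slopes of functions touching $h$ from above are locally bounded. Comparison with the cones $h(\vartheta_1)+C|\vartheta-\vartheta_1|$ shows that $h$ is locally Lipschitz. At each point of differentiability it is touched from above by a $C^1$ function \cite[Section~10.1.2]{Evans}. Thus
\begin{equation}\label{eq:ode}
(h')^2\le h^2-K^2\cos2\vartheta\qquad\text{almost everywhere}.
\end{equation}
On $[-\pi/4,\pi/4]$ we have $|h'|\le|h|$, so $h$ vanishes there either identically or nowhere. As $h(\pi/4)\le0$, we get $h\le0$ on this interval. By \eqref{eq:ode} and continuity, $h(0)^2\ge K^2$. Since $h\ge-K$, it follows that $h(0)=-K$.

If $K=0$, then $|h'|\le|h|$ on $\R$, and $h\equiv0$. If $K>0$, put $g:=h+K\cos\vartheta$. By \eqref{eq:ode},
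\[
2K\sin\vartheta\;g'\le(h')^2-K^2\sin^2\vartheta\le(h-K\cos\vartheta)\,g .
\]
The quotient $(h-K\cos\vartheta)/(2K\sin\vartheta)$ is negative on $(0,\pi/4]$, and hence bounded above on $(0,11\pi/12]$. Since $g(0)=0$, Gr\"onwall's inequality for the positive part of $g$ gives $g\le0$ on $[0,11\pi/12]$. The same argument applies to $h(-\vartheta)$. In all cases,
\[
h(\vartheta)\le-K\cos\vartheta\qquad\text{for }|\vartheta|\le11\pi/12.
\]
By compactness of this interval, there is $u_\varepsilon$ such that $H^x(t_0,u,\vartheta)\le-K\cos\vartheta+\varepsilon$ on it for all $x$ and all $u\ge u_\varepsilon$. For $u\le u_\varepsilon$ we use \eqref{eq:crude}.
\end{proof}

\section{Existence and regularity}\label{sec:exist}

We return to the nonlinear problem in $\R^d$, with $L$ satisfying Assumption~\ref{ass}. The following bound replaces the usual estimate of the consensus point by a moment.

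\begin{lemma}[Bound for the consensus point]\label{lem:cons}
If $\mu\in\cP(\R^d)$ and $\mu(\{|x|\le R\})\ge\frac14$, then
\[
\int\omega\,d\mu\ge\tfrac14e^{-\beta c_u(R^\ell+1)},\qquad|m_\beta^L(\mu)|\le C(1+R),
\]
where $C$ depends only on $L$ and $\beta$.
\end{lemma}

\begin{proof}
The first bound follows from the upper bound on $L$. Let $A:=(2c_u/c_\ell)^{1/\ell}$. For $|x|\ge AR$ we have $c_uR^\ell\le c_\ell|x|^\ell/2$, and therefore
\[
\frac{|x|\,\omega(x)}{\int\omega\,d\mu}\le C|x|e^{-\beta c_\ell|x|^\ell/2}\le C .
\]
Splitting the integral at $|x|=AR$ gives $|m_\beta^L(\mu)|\le AR+C$.
\end{proof}

For $m\in C([0,T];\R^d)$, let $P^j_t$ and $p_t^j$ be the kernels of Section~\ref{sec:linear} for the path $m_j$. The solution of \eqref{eq:SDE} with prescribed $m$ and initial law $\rho_0$ has the marginals
\begin{equation}\label{eq:rep}
\rho_t^m:=\int_{\R^d}P_t^1(x_1,\cdot)\otimes\dots\otimes P_t^d(x_d,\cdot)\,\rho_0(dx).
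\end{equation}

\begin{proposition}[Well-posedness]\label{prop:wp}
For every $\rho_0\in\cP(\R^d)$ and $T>0$, equation \eqref{eq:CBO} has exactly one measure solution on $[0,T]$, and $\rho_t=\rho_t^m$ for its consensus path $m$. The map $\rho_0\mapsto m$ is continuous from the narrow topology to $C([0,T];\R^d)$.
\end{proposition}

\begin{proof}
Define $\Gamma m(t):=m_\beta^L(\rho_t^m)$, which is a continuous function of $t$. If $\Gamma m=m$, then $\rho^m$ is a measure solution by It\^o's formula. Conversely, let $\rho$ be a measure solution. Its consensus path $m$ is continuous, so Theorem~\ref{thm:BRS} applies to \eqref{eq:weak}. The martingale problem is well posed, because the coefficients of \eqref{eq:SDE} are Lipschitz in $x$. Hence $\rho=\rho^m$ and $\Gamma m=m$. It remains to study the fixed points of $\Gamma$.

Choose $R_0$ with $\rho_0(\{|x|<R_0\})>\frac12$. For $|x|<R_0$, \eqref{eq:U} and \eqref{eq:flow} give $\E|X_t^x|^2\le C(R_0^2+\int_0^t|m|^2)$. By Chebyshev's inequality, Lemma~\ref{lem:cons} applies to $\rho_t^m$ with $R^2=2C(R_0^2+\int_0^t|m|^2)$. Thus
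\[
|\Gamma m(t)|^2\le C_1\Bigl(1+\int_0^t|m|^2\,ds\Bigr),
\]
where $C_1$ depends on $\rho_0$ only through $R_0$. The closed set
\[
\mathcal K:=\{m\in C([0,T];\R^d):|m(t)|^2\le C_1e^{C_1t}\text{ for all }t\}
\]
is invariant under $\Gamma$, and it contains every fixed point by Gr\"onwall's inequality.

For $m\in\mathcal K$, Lemma~\ref{lem:cons} bounds $\int\omega\,d\rho_t^m$ from below uniformly. The functions $\omega$ and $x_j\omega$ are bounded and Lipschitz. The difference $X^x-\widetilde X^x$ in \eqref{eq:flow} does not depend on $x$, so \eqref{eq:U} gives
\begin{equation}\label{eq:contr}
|\Gamma m(t)-\Gamma\widetilde m(t)|^2\le C_2\int_0^t|m-\widetilde m|^2\,ds,\qquad m,\widetilde m\in\mathcal K .
\end{equation}
Some power of $\Gamma$ is therefore a contraction of $\mathcal K$, and the fixed point exists and is unique.

Finally, let $\rho_0^n\to\rho_0$ narrowly, with corresponding maps $\Gamma_n$. For large $n$ the same $R_0$ and $\mathcal K$ can be used. For $f\in\{\omega,x_j\omega\}$, the functions $x\mapsto\E f(X_t^x)$ are bounded and Lipschitz uniformly in $t\le T$ and $m$, by the last identity in \eqref{eq:flow}. Hence $\Gamma_n\to\Gamma$ uniformly on $\mathcal K$. The fixed points converge by \eqref{eq:contr} and Gr\"onwall's inequality.
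\end{proof}

The estimates of the previous two sections can now be inserted in \eqref{eq:rep}. We denote by $\gamma_t$ the Gaussian density with mean $-\kappa t$ and variance $\sigma^2t$, which is the density of $\log\cE_t$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Existence and uniqueness are given by Proposition~\ref{prop:wp}.

(i) By Lemma~\ref{lem:kernel}, the product measure in \eqref{eq:rep} is carried by $\Sigma_t$ if $x\in\Sigma_t$, and it is absolutely continuous otherwise. This identifies the singular part and gives
\begin{equation}\label{eq:ac}
\rho_t^{\ac}(y)=\int_{\R^d\setminus\Sigma_t}\prod_{j=1}^dp_t^j(x_j,y_j)\,\rho_0(dx).
\end{equation}
If $\tau_j<t$, then $\inf a_j(t,\cdot)>0$ by \eqref{eq:a}, so every $y_j$-derivative of $p_t^j$ is bounded. If $\tau_j\ge t$ and $c=m_j(0)$, then $X_t^j=c+(x_j-c)\cE_t^j$. In this case
\[
p_t^j(x_j,y_j)=\frac{\gamma_t(\log|y_j-c|-\log|x_j-c|)}{|y_j-c|}\,\mathbf 1_{\{(x_j-c)(y_j-c)>0\}},
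\]
and every $y_j$-derivative is bounded uniformly in $x_j\ne c$, locally uniformly in $y_j\ne c$. We may therefore differentiate \eqref{eq:ac} any number of times outside $\Sigma_t$.

(ii) Let $k^j$ be the averaging kernel for $m_j$. By \eqref{eq:comparable}, $R_t(z)$ does not meet $\Sigma_t$, so
\[
A_t\rho_0(z)=\int_{\R^d\setminus\Sigma_t}\prod_{j=1}^dk^j(x_j,z_j)\,\rho_0(dx).
\]
Multiply the inequalities of Lemma~\ref{lem:schur} over $j$ and integrate against $\rho_0$. This gives
\[
\rho_t^{\ac}(y)\le\int A_t\rho_0(z)\prod_jS_j(z_j,y_j)\,dz,\qquad
A_t\rho_0(z)\le\int\rho_t^{\ac}(y)\prod_jS_j'(y_j,z_j)\,dy .
\]
By Schur's test, both integral operators are bounded on $L^q$, uniformly in $q$.

(iii) By \eqref{eq:kernel}, $\|\partial_y^kp_t^j(x_j,\cdot)\|_{L^q}\le C_ka_j(t,x_j)^{-k-1+1/q}$. Apply Fubini's theorem and Minkowski's inequality to \eqref{eq:ac}.

(iv) The $d$-dimensional form of \eqref{eq:affine} and Minkowski's inequality give
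\[
\|\partial^\alpha\rho_t\|_{L^q}\le\|\partial^\alpha\rho_0\|_{L^q}\prod_{j=1}^d\E\bigl[\cE_t^{-\alpha_j-1+1/q}\bigr].
\]
The moment bound follows from \eqref{eq:U}, \eqref{eq:flow} and the boundedness of $m$ on $[0,T]$.

(v) Fix $s_1\in(s,s')$, and let $J:=[s_1,s']$ and $I:=\{j:\tau_j\ge s'\}$. If $j\notin I$, then $\tau_j\le s$, so $a_j(t,\cdot)\ge\inf a_j(s_1,\cdot)>0$ for $t\in J$. By Lemma~\ref{lem:kernel}, all $y$-derivatives of $p_t^j(x,y)$ are bounded and continuous on $J\times\R^2$. The scalar equation $\partial_tp_t^j=\cG^*_{m_j(t)}p_t^j$ therefore holds pointwise.

Suppose that $m\in C^k(J)$, which is true for $k=0$. Differentiating this equation shows that, for $j\notin I$, the derivatives below are continuous and satisfy
\begin{equation}\label{eq:time}
|\partial_t^n\partial_y^lp_t^j(x,y)|\le C(1+|y|)^{2n}\quad\text{on }J\times\R^2,\qquad n\le k+1,\ l\ge0 .
\end{equation}
For $f\in\{\omega,x_1\omega,\dots,x_d\omega\}$ and $t\in J$, we have
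\[
\int f\,d\rho_t=\iint f(y)\prod_{j\in I}\gamma_t(w_j)\prod_{j\notin I}p_t^j(x_j,w_j)\,dw\,\rho_0(dx),
\]
where $y_j=m_j(0)+(x_j-m_j(0))e^{w_j}$ for $j\in I$ and $y_j=w_j$ for $j\notin I$. The point $y$ does not depend on $t$, and $|f(y)|\le C_N\prod_{j\notin I}(1+|w_j|)^{-N}$ for every $N$. By \eqref{eq:time} and dominated convergence, the integral belongs to $C^{k+1}(J)$. Hence $m\in C^{k+1}(J)$, and by induction $m\in C^\infty(J)$.

If $s\ge\tau$, then $I$ is empty and \eqref{eq:time} holds for all $j$, $n$ and $l$. Thus \eqref{eq:ac} is smooth in $(t,y)$ for $t>\tau$. The Sobolev bounds follow from (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:data}}]
We have $\Sigma_t\subset\Sigma_0$. By \eqref{eq:a}, there is $c>0$, depending on $t$ and $m$, such that $a_j(t,y)\ge c|y-m_j(0)|$ for all $y$, both when $\tau_j\ge t$ and when $\tau_j<t$. The claims follow from Theorem~\ref{thm:main}(i) and (iii).
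\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fourier}}]
By Theorem~\ref{thm:main}(v), Section~\ref{sec:fourier} applies with $t_0=t$ to each of the $2d$ paths $\pm m_j$. Fix $\xi\ne0$. For $\xi_j\ne0$, let $F_x^j$ be the function of that section for the path $\operatorname{sgn}(\xi_j)m_j$ and the starting point $\operatorname{sgn}(\xi_j)x_j$, and let $c_j:=c(\operatorname{sgn}(\xi_j)\dot m_j(t^-))$. Sums and products below run over these $j$. By \eqref{eq:rep},
\begin{equation}\label{eq:product}
e^{-\ii\xi\cdot m(t)}\widehat\rho_t(\xi)=\int\prod_jF_x^j(t,\log|\xi_j|)\,\rho_0(dx).
\end{equation}
Since $\sum_j\Re c_j\,|\xi_j|^{1/2}=\Lambda_t(\xi)$, Lemma~\ref{lem:sharp} for real $w$ proves \eqref{eq:upper}. This also gives the inequality $\le$ in \eqref{eq:exact}.

For the reverse inequality, define
\[
G(\zeta):=\exp\Bigl(\zeta\sum_jc_j|\xi_j|^{1/2}\Bigr)\int\prod_jF_x^j\bigl(t,\log|\xi_j|+2\log\zeta\bigr)\,\rho_0(dx).
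\]
By Lemma~\ref{lem:entire}, $G$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. By Lemma~\ref{lem:sharp}, for every $\varepsilon>0$,
\[
|G(\zeta)|\le C_\varepsilon e^{\varepsilon|\zeta|}\qquad\text{for }|\arg\zeta|\le2\pi/3 .
\]
On the positive axis, $|G(\sqrt r)|=e^{\sqrt r\,\Lambda_t(\xi)}|\widehat\rho_t(r\xi)|$. In particular $|G(\zeta)|\to1$ as $\zeta\downarrow0$.

Suppose that \eqref{eq:exact} fails. Then $|G(\zeta)|\le Ce^{-b\zeta}$ for all $\zeta>0$ and some $b>0$. The function $G(\zeta)\exp(be^{-\ii\pi/12}\zeta)$ is of exponential type in the sector $0\le\arg\zeta\le2\pi/3$. It is bounded near the vertex and on both boundary rays, because $\cos(7\pi/12)<0$. The opening is less than $\pi$, so the Phragm\'en--Lindel\"of theorem shows that it is bounded in the sector. Arguing in the same way in the conjugate sector, we obtain
\[
|G(\zeta)|\le C\exp\bigl(-b\cos(5\pi/12)\,|\zeta|\bigr)\qquad\text{for }\Re\zeta>0 .
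\]
Thus $G$ is bounded on $\{\Re\zeta\ge1\}$ and $\int_\R(1+y^2)^{-1}\log|G(1+\ii y)|\,dy=-\infty$. A bounded holomorphic function on a half-plane with this property vanishes identically; see \cite{Levin} for this fact and for the Phragm\'en--Lindel\"of theorem. This contradicts the behavior at $\zeta=0$ and proves \eqref{eq:exact}.

If no component of $\dot m(t^-)$ vanishes, then $\Lambda_t(\xi)\ge c|\xi|^{1/2}$, and \eqref{eq:upper} gives $\rho_t\in G^2$. Conversely, let $\rho_t\in G^s$ with $s\le2$. By \eqref{eq:product} and the derivative bound in Lemma~\ref{lem:entire}, $|\widehat\rho_t|$ is Lipschitz on $[1,\infty)^d$. As $|\widehat\rho_t|\le1$, it follows that
\[
|\widehat\rho_t(\xi)|^{d+2}\le C\int_{|\xi'-\xi|\le1}|\widehat\rho_t(\xi')|^2\,d\xi'\le Ce^{-c|\xi|^{1/s}},\qquad\xi\in[2,\infty)^d .
\]
For $s<2$ this contradicts \eqref{eq:exact} with $\xi=(1,\dots,1)$. For $s=2$, \eqref{eq:exact} gives $\Lambda_t(\xi)\ge c|\xi|^{1/2}/(d+2)$ on $(0,\infty)^d$. Letting $\xi$ tend to the $j$-th unit vector, we find $\dot m_j(t^-)\ne0$.
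\end{proof}

\section{The waiting times}\label{sec:wait}

We prove the three parts of Theorem~\ref{thm:wait} in turn. The first follows from analyticity in time when all the hyperplanes are at rest.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:wait}(i)}]
Suppose that $m\equiv c$ on $[0,\varepsilon]$ for some $\varepsilon>0$, and let $\rho_t^c$ be the flow \eqref{eq:rep} for the constant path $c$. Then
\[
\int(y-c)\,\omega(y)\,\rho_t^c(dy)=\int_{\R^d}\Psi(w)\prod_{j=1}^d\gamma_t(w_j)\,dw,
\]
where $\Psi(w)$ is the $\rho_0(dx)$-integral of $(y-c)\omega(y)$ at $y_j=c_j+(x_j-c_j)e^{w_j}$. Since $\Psi$ is bounded, the right-hand side is real analytic in $t>0$. It vanishes on $(0,\varepsilon]$, and hence for all $t>0$. The constant path is therefore a fixed point of $\Gamma$ on every time interval. By uniqueness, all $\tau_j$ are infinite.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:wait}(ii)}]
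Both spaces are completely metrizable, and the strictly positive Schwartz densities are dense in both. By Proposition~\ref{prop:wp}, the sets $\mathcal F_{j,n}:=\{\rho_0:\tau_j\ge1/n\}$ are closed. By Baire's theorem, it suffices to show that they have empty interior.

Suppose that a strictly positive Schwartz density $\varphi$ is an interior point of $\mathcal F_{j,n}$. Put $c:=m_\beta^L(\varphi)$ and $z:=x-c$. Let $\widetilde\varphi\in\mathcal F_{j,n}$ be any Schwartz density with consensus point $c$. Its solution satisfies $\int z_j\omega\,d\rho_t=0$ for $t\le1/n$. By the remark after \eqref{eq:affine}, we may differentiate at $t=0$, which gives $\int z_j\omega\,\cG_c^*\widetilde\varphi\,dx=0$.

This applies to $\varphi$. For small $\varepsilon$ it also applies to the normalization of $\varphi+\varepsilon\nu$, whenever $\nu\in C_c^\infty$ and $\int z\,\omega\,\nu\,dx=0$. Thus the functional $\nu\mapsto\int z_j\omega\,\cG_c^*\nu\,dx$ vanishes on the common kernel of $d$ linear functionals, and it is a linear combination of them. That is, there is $b\in\R^d$ with
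\[
\int z_j\,\omega\,\cG_c^*\nu\,dx=\int(b\cdot z)\,\omega\,\nu\,dx\qquad\text{for all }\nu\in C_c^\infty(\R^d).
\]
Because $\omega$ decays rapidly, a cutoff extends this identity to polynomials. For $\nu=z_j^{2k-1}$ we have $\cG_c^*\nu=\theta_k\nu$, where
\[
\theta_k=2k\lambda+k(2k+1)\sigma^2+(d-1)(\lambda+\sigma^2).
\]
H\"older's inequality then gives
\[
\theta_k\le|b|\left(\frac{\int|z|^{2k}\omega\,dx}{\int z_j^{2k}\omega\,dx}\right)^{1/(2k)} .
\]
By Assumption~\ref{ass}, $C^{-1}e^{-C|z|^\ell}\le\omega\le Ce^{-|z|^\ell/C}$. Restricting the denominator to the cone $|z_j|\ge|z|/2$ and rescaling $z$, we see that the quotient of the integrals is at most $C_1^k$ for some $C_1$. So $\theta_k$ is bounded in $k$, a contradiction.
\end{proof}

For the last part we arrange that $m_2$ decreases and that all particles off the hyperplane $\{x_1=0\}$ stay above the level $m_2(t)$. An asymmetry of $L$ in $x_1$, placed below the level $m_2(t_*)$, then has no effect until time $t_*$.

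\begin{proof}[\textbf{Proof of Theorem~\ref{thm:wait}(iii)}]
Let first $d=2$, and put $T:=t_*+1$.

\medskip
\noindent\textbf{A symmetric solution.}
For $b\in\R$ and $0<\varepsilon\le1$, let
\[
q(x):=x_1^2+(x_2-b)^2,\qquad\omega^0:=e^{-\varepsilon q},\qquad
\rho_0:=\tfrac16\delta_{(\varepsilon,2)}+\tfrac16\delta_{(-\varepsilon,2)}+\tfrac23\delta_{(0,-1)} .
\]
Let $\rho^0_t$ be the solution for the objective $L^0:=\varepsilon q/\beta$, and let $(V_t,Y_t)$ be the process \eqref{eq:SDE}. By uniqueness, $\rho_t^0$ is even in $x_1$, so its consensus point has the form $(0,n(t))$. We claim that $b$ and $\varepsilon$ can be chosen so that $\dot n<0$ on $[0,T]$.

In the following estimates $b$ is fixed, and the error terms are uniform on $[0,T]$. By Jensen's inequality, the negative correlation of $q$ and $e^{-\varepsilon q}$, and \eqref{eq:U},
\[
|n(t)-b|^2\le\frac{\int q\,\omega^0\,d\rho_t^0}{\int\omega^0\,d\rho_t^0}\le\int q\,d\rho_t^0\le C\Bigl(1+\int_0^tn^2\,ds\Bigr).
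\]
Hence $n$ and all moments of $\rho_t^0$ are bounded uniformly in $\varepsilon$. Since $|\omega^0-1|\le\varepsilon q$, we get $n-\E Y=O(\varepsilon)$. Moreover $\frac d{dt}\E Y=\lambda(n-\E Y)$ and $\E Y_0=0$, so $n=O(\varepsilon)$. Let $\cE_t$ be the exponential for the second coordinate. By \eqref{eq:U} and \eqref{eq:flow}, in every $L^p$ with $p<\infty$,
\[
V_t=O(\varepsilon),\qquad Z_t:=Y_t-n(t)=Y_0\cE_t+O(\varepsilon).
\]
The weight $\omega^0$ is a Schwartz function, so $n\in C^1([0,T])$ by It\^o's formula. Differentiating $\E[Z\omega^0]=0$ gives
\[
\dot n\,\E\omega^0=\E\Bigl[(\sigma^2-\lambda)Z^2\partial_2\omega^0+\frac{\sigma^2}2Z^3\partial_{22}\omega^0+Z\Bigl(-\lambda V\partial_1\omega^0+\frac{\sigma^2}2V^2\partial_{11}\omega^0\Bigr)\Bigr].
\]
As $\E Y_0^2=\E Y_0^3=2$, we obtain
\[
\dot n(t)=-2\varepsilon\Bigl((3\sigma^2-2\lambda)\,\E[(\cE_t)^3]+2b(\lambda-\sigma^2)\,\E[(\cE_t)^2]\Bigr)+O(\varepsilon^2).
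\]
If $\lambda=\sigma^2$, the bracket is positive for every $b$. Otherwise choose $b$ with $b(\lambda-\sigma^2)$ so large that it is positive on $[0,T]$. The claim follows by fixing $\varepsilon$ small.

On the event $\{V_0=0\}$ we have $V\equiv0$. On $\{V_0\ne0\}$ we have $Y_0=2>n(0)$, and variation of constants gives
\begin{equation}\label{eq:above}
Y_t-n(t)=\cE_t\,(2-n(0))+\int_0^t\frac{\cE_t}{\cE_s}\,|\dot n(s)|\,ds>0,\qquad t\le T.
\end{equation}
For $t>0$, the right-hand side is a continuous function of the Brownian path, and it tends to zero along the paths $s\mapsto-Ns$ as $N\to\infty$. Since Wiener measure has full support, it is smaller than any given positive number with positive probability.

\medskip
\noindent\textbf{The perturbation.}
Choose an odd function $\psi\in C_c^\infty(\R)$, not identically zero, with $x_1\psi(x_1)\ge0$. Choose $0\le\chi\in C_c^\infty(\R)$ with $\{\chi>0\}=(n(t_*)-1,n(t_*))$. Set
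\[
L:=L^0-\beta^{-1}\log\bigl(1+\delta\psi(x_1)\chi(x_2)\bigr).
\]
For small $\delta>0$, this function is smooth and strongly convex, and it satisfies Assumption~\ref{ass} with $s_0=1$ and $\ell=2$. For every measure $\mu$ that is even in $x_1$,
\begin{equation}\label{eq:pert}
m_\beta^L(\mu)=m_\beta^{L^0}(\mu)+\bigl(\delta\,\Delta(\mu),0\bigr),\qquad
\Delta(\mu):=\frac{\int x_1\psi(x_1)\chi(x_2)\,\omega^0\,d\mu}{\int\omega^0\,d\mu}.
\end{equation}

For $t\le t_*$, \eqref{eq:above} shows that $Y_t>n(t_*)$ whenever $V_t\ne0$. Hence $\Delta(\rho_t^0)=0$. Thus $\rho^0$ coincides on $[0,t_*]$ with the solution $\rho$ for the objective $L$, and this solution has $\tau_2=0$ and $\tau_1\ge t_*$.

Suppose that $\tau_1>t_*$. By \eqref{eq:rep}, $\rho_t$ is even in $x_1$ for $t<\tau_1$. As $m_1(t)=0$ for these times, \eqref{eq:pert} gives $\Delta(\rho_t)=0$ and $m_\beta^L(\rho_t)=m_\beta^{L^0}(\rho_t)$. By uniqueness, $\rho_t=\rho_t^0$ for $t<\tau_1$. Now take $t$ slightly larger than $t_*$, so that $\chi(n(t))>0$. Given $V_0=\varepsilon$, the variable $V_t$ is lognormal and independent of $Y_t$, and $\chi(Y_t)>0$ with positive probability. Therefore $\Delta(\rho_t^0)>0$, a contradiction.

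We conclude that $\tau=\tau_1=t_*$. For $0<t\le t_*$ we have $\Sigma_t=\{x_1=0\}$ and $\rho_0(\Sigma_t)=2/3$. The assertions follow from Theorem~\ref{thm:main}(i) and (v).

\medskip
\noindent\textbf{Higher dimensions.}
With the variable $x_1$ omitted, the first step also gives $\dot n<0$, for small $\varepsilon$, in the scalar problem with objective $\varepsilon(y-b)^2/\beta$ and initial measure $\frac13\delta_2+\frac23\delta_{-1}$. For $d>2$, add this objective in each of the variables $x_3,\dots,x_d$ and take the product of the initial measures. The weight factorizes, so the product of the solutions solves \eqref{eq:CBO}. It has $\tau_1=t_*$ and $\tau_j=0$ for $j\ge2$, and the conclusion follows as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP}
G.~Barles and B.~Perthame,
\emph{Discontinuous solutions of deterministic optimal stopping time problems},
RAIRO Mod\'el. Math. Anal. Num\'er. \textbf{21} (1987), 557--579.

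\bibitem{BRS}
V.~I. Bogachev, M.~R\"ockner and S.~V. Shaposhnikov,
\emph{On the Ambrosio--Figalli--Trevisan superposition principle for probability solutions to Fokker--Planck--Kolmogorov equations},
J. Dynam. Differential Equations \textbf{33} (2021), 715--739.

\bibitem{CCTT}
J.~A. Carrillo, Y.-P. Choi, C.~Totzeck and O.~Tse,
\emph{An analytical framework for consensus-based global optimization method},
Math. Models Methods Appl. Sci. \textbf{28} (2018), 1037--1066.

\bibitem{CJLZ}
J.~A. Carrillo, S.~Jin, L.~Li and Y.~Zhu,
\emph{A consensus-based global optimization method for high dimensional machine learning problems},
ESAIM Control Optim. Calc. Var. \textbf{27} (2021), S5.

\bibitem{DK}
H.~Dong and S.~Kim,
\emph{Regularity of a degenerate parabolic equation appearing in Ve\v{c}e\v{r}'s unified pricing of Asian options},
arXiv:0903.0221.

\bibitem{Evans}
L.~C. Evans,
\emph{Partial Differential Equations}, 2nd ed.,
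American Mathematical Society, 2010.

\bibitem{FKR}
M.~Fornasier, T.~Klock and K.~Riedl,
\emph{Consensus-based optimization methods converge globally},
SIAM J. Optim. \textbf{34} (2024), 2973--3004.

\bibitem{FS}
M.~Fornasier and L.~Sun,
\emph{Regularity and positivity of solutions of the Consensus-Based Optimization equation: unconditional global convergence},
arXiv:2502.01434.

\bibitem{GHV}
N.~J. Gerber, F.~Hoffmann and U.~Vaes,
\emph{Mean-field limits for Consensus-Based Optimization and Sampling},
arXiv:2312.07373.

\bibitem{HLS}
W.~Hong, W.~Liu and W.~Stannat,
\emph{Quantitative blow-up and maximal solutions for McKean--Vlasov diffusions},
arXiv:2612.05685.

\bibitem{Levin}
B.~Ya. Levin,
\emph{Lectures on Entire Functions},
American Mathematical Society, 1996.

\bibitem{LH}
K.~Li and H.~Huang,
\emph{A study of the PDE model for the anisotropic consensus-based optimization},
arXiv:2611.22208.

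\bibitem{MN}
C.~B. Morrey and L.~Nirenberg,
\emph{On the analyticity of the solutions of linear elliptic systems of partial differential equations},
Comm. Pure Appl. Math. \textbf{10} (1957), 271--290.

\bibitem{Nualart}
D.~Nualart,
\emph{The Malliavin Calculus and Related Topics}, 2nd ed.,
Springer, 2006.

\bibitem{PTTM}
R.~Pinnau, C.~Totzeck, O.~Tse and S.~Martin,
\emph{A consensus-based model for global optimization and its mean-field limit},
Math. Models Methods Appl. Sci. \textbf{27} (2017), 183--204.

\bibitem{Sun}
L.~Sun,
\emph{Regularization and full support for the CBO equation with measure initial data},
arXiv:2610.35266.

\end{thebibliography}

\end{document}
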